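# AN ISOPERIMETRIC INEQUALITY FOR THE MOMENTS OF NEAREST NEIGHBOR DISTANCES IN LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a uniform sample in a smooth domain, the boundary correction to the moments of the k-th nearest neighbor distance is proportional to the surface area. We ask which set of a given volume makes these moments smallest. For a fixed dimension $m\ge2$, rank $k$ and order $\alpha>0$, we prove that the ball is the unique minimizer among all measurable sets once the sample size $M$ exceeds a threshold independent of the set. The inequality has a quadratic stability term and extends to densities with a given upper bound.

The threshold cannot be dropped. If $M$ is large and $\alpha$ lies between a constant multiple of $M^{1/(m+1)}$ and $M/\log M$, a spherical shell does better than the ball. As an application, we show that among uniform distributions the Kozachenko–Leonenko entropy estimator has, in large samples, its smallest bias on balls.

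**Keywords:** nearest neighbor, boundary, isoperimetric inequality, stability, entropy estimation

## 1 INTRODUCTION

Let $(X_i)_{i=1}^M$ be an i.i.d. sample from the uniform distribution on a set $\mathcal C\subset\mathbb R^m$, $m\geq 2$, whose volume equals the volume $V_m$ of the unit ball. Let $d_k$ be the Euclidean distance from $X_1$ to its k-th nearest neighbor. We study how $E[d_k^\alpha]$ depends on the shape of $\mathcal C$.

The leading term of this moment does not see the shape [5]. Liitiäinen, Corona and Lendasse [11] found the next term. For a bounded smooth set and $\alpha>0$, their expansion gives

$$E[d_k^\alpha]=\frac{\Gamma(k+\alpha/m)\Gamma(M)}{\Gamma(k)\Gamma(M+\alpha/m)}+\big(c_{m,k,\alpha}\operatorname{Per}(\mathcal C)+o(1)\big)M^{-(\alpha+1)/m},\tag{1}$$

where $\operatorname{Per}$ is the surface area and $c_{m,k,\alpha}>0$. Thus the ball eventually beats any other fixed smooth set. However, (1) does not identify the best set for a single value of $M$. A competitor may differ from the ball by less than the error term can detect, or it may be rough at the scale $M^{-1/m}$, where (1) says nothing. We show that for all large $M$ the ball is the exact minimizer among all measurable sets.

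Exact results of this kind are usually proved by rearrangement. The case $M=2$ follows from the inequality of Riesz [16], and the farthest neighbor case $k=M-1$ from that of Brascamp, Lieb and Luttinger [1]. See [14] for related randomized isoperimetric inequalities and [17] for recent work on random pairs. Stability estimates are known for the classical perimeter [9], for nonlocal perimeters defined by pair interactions [3, 6] and for the Minkowski type perimeter [4]. The influence of geometry on nearest neighbor distances in manifolds without boundary is studied in [15].

The rearrangement results give stochastic domination: the ball is optimal for every increasing function of the distance at once. We prove that for fixed $k$ and large $M$ this is false, so a different method is needed. We know of no earlier result on the optimal set in this range.

Our main tool is an exact inequality for balls whose radius is proportional to the distance of their center from the origin (Lemma 1). We combine it with several known ideas: the spherical harmonics argument of Fuglede [8], calibration of nonlocal perimeters [2], truncation as in [9, 13], blow-up [7] and concentration-compactness [12].

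Section 2 states the results. Section 3 contains the geometric estimates, and Section 4 applies them to nearest neighbor distributions. The theorems are proved in Section 5.

## 2 MAIN RESULTS

### 2.1 Basic Definitions

All sets are measurable. Let $\mu$ be the Lebesgue measure divided by $V_m$, so that $\mu(B(x,r))=r^m$. We write $B_f$ for the ball centered at the origin with $\mu(B_f)=f$, and $B=B_1$. The letters $c$ and $K$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$, $k$ and $\alpha$.

Set $\ell_\alpha(d)=d^\alpha/\alpha$ for $\alpha\ne0$ and $\ell_0(d)=\log d$. For a sample with density $p\le 1/V_m$, define

$$L(p)=E[\ell_\alpha(d_k)],\qquad \operatorname{as}(p)=\inf_{z\in\mathbb R^m}P(\|X_1-z\|>1).$$

Since $P(d_k\le r)\le M^kr^{mk}$, we have $L(p)\in(-\infty,\infty]$ for $\alpha>-mk$. The asymmetry $\operatorname{as}(p)$ is the total variation distance from $p$ to the closest uniform distribution on a unit ball. If $p$ is uniform on $\mathcal C$, we write $L(\mathcal C)$ and $\operatorname{as}(\mathcal C)$.

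The boundary effect is measured by

$$w_{\mathcal C}(x,r)=r^{-m}\mu(B(x,r)\setminus\mathcal C),\qquad P_r(\mathcal C)=\int_{\mathcal C}w_{\mathcal C}(x,r)\,d\mu(x).\tag{2}$$

If $\phi(0)=0$ and $|\phi'|\le L_0$, Fubini's theorem gives, for a fixed $r$ and any set $O$,

$$\int_O|1_{\mathcal C}\phi(w_{\mathcal C})-1_{\mathcal D}\phi(w_{\mathcal D})|\,d\mu\le2L_0\,\mu\{x\in\mathcal C\triangle\mathcal D:\operatorname{dist}(x,O)<r\}.\tag{3}$$

### 2.2 The Optimal Shape

**Theorem 1.** *Let $m\ge2$, $k\ge1$ and $\alpha>-mk$. There exist $M_0$ and $c>0$, depending only on $m,k,\alpha$, such that for every $M\ge M_0$ and every probability density $p\le1/V_m$ on $\mathbb R^m$,*

$$L(p)\ge L(B)+cM^{-(\alpha+1)/m}\operatorname{as}(p)^2.\tag{4}$$

*In particular, for $\alpha>0$ and $M\geq M_0$, balls are, up to null sets, the only minimizers of $E[d_k^\alpha]$ among measurable sets of a given volume.*

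The bound $1/V_m$ is only a choice of scale. For $\alpha>0$, Equation (1) shows that the power of $M$ in (4) cannot be improved.

**Theorem 2.** *Let $m\ge2$ and $k\ge1$. There exist $A$ and $M_1$, depending only on $m$ and $k$, with the following property. If $M\ge M_1$ and*

$$AM^{1/(m+1)}\le\alpha\le M/\log M,$$

*then for all sufficiently small $h>0$ the shell $B_{1+h}\setminus B_h$ has a strictly smaller value of $E[d_k^\alpha]$ than $B$.*

Hence for large $M$ the ball does not minimize $d_k$ in the stochastic order. It also follows that $M_0$ must grow at least like $\alpha^{m+1}$ as $\alpha\to\infty$. Our proof uses compactness and gives no explicit upper bound for $M_0$. We do not know whether the ball is optimal for every $M$ when, for instance, $\alpha=k=1$.

**Example 1.** *The expected total edge length of the directed k-nearest neighbor graph is $M\sum_{j\le k}E[d_j]$. For fixed $m\geq2$ and $k$ and all large $M$, balls uniquely minimize it among sets of a given volume.*

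**Example 2.** *The Kozachenko–Leonenko entropy estimator [10] has the expectation*

$$mE[\log d_k]+\log V_m+\Gamma'(M)/\Gamma(M)-\Gamma'(k)/\Gamma(k).$$

*For uniform distributions its bias is scale invariant and nonnegative. By Theorem 1 with $\alpha=0$, for fixed $m\geq2$ and $k$ and all large $M$ the bias is smallest exactly on balls.*

## 3 GEOMETRIC PROPERTIES OF THE SET $\mathcal C$

We write $x=t^{1/m}\theta$ with $\theta$ on the unit sphere. Then $d\mu=dt\,d\theta$, where $d\theta$ is the uniform probability measure. The *section* of $\mathcal C$ in the direction $\theta$ and its length are

$$U=\{t>0:t^{1/m}\theta\in\mathcal C\},\qquad f=|U|.$$

A prime marks the same quantity in a second direction $\theta'$, and $\gamma$ is the angle between $\theta$ and $\theta'$. For functions on the sphere, $\|\cdot\|$ is the $L^2(d\theta)$ norm.

### 3.1 A Scale Invariant Inequality

Fix $0<r<1$. The section of $B(x,r\|x\|)$ in the direction $\theta'$ is $(\lambda_-t,\lambda_+t)$, where

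$$\lambda_\pm=\Big(\cos\gamma\pm\sqrt{r^2-\sin^2\gamma}\Big)^m\quad\text{for }\gamma<\arcsin r,$$

and $\lambda_\pm=0$ otherwise. Notice that $\lambda_+\lambda_-\le1$. Define

$$\hat w_{\mathcal C}(t,\theta)=w_{\mathcal C}(x,r\|x\|)=\frac1{r^mt}\int|(\lambda_-t,\lambda_+t)\setminus U'|\,d\theta'.\tag{5}$$

For $t\le f$ we have $\hat w_{B_f}(t)=\tau(f/t)$, where

$$\tau(\Lambda)=r^{-m}\int(\lambda_+-\Lambda)_+\,d\theta'.$$

Fix $1<\Lambda<(1+r)^m$. The points of $B_f$ with $\hat w_{B_f}>\tau(\Lambda)$ then make up the fraction $1-1/\Lambda$ of its volume. We will show that no bounded set has a smaller fraction.

Let $W(\theta)=\{\theta':\lambda_+>\Lambda\}$, a spherical cap of measure $|W|$. For a bounded set $\mathcal C$, put

$$T=\sup\{t:\hat w_{\mathcal C}(t,\theta)\le\tau(\Lambda)\},\qquad y=T+|U\cap(T,\infty)|,$$

with $\sup\emptyset=0$. Both are bounded, and $y\ge f$. Finally, set

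$$J(\theta,\theta')=|(\lambda_-T,\lambda_+T)\setminus U'|,\qquad g(\theta,\theta')=J(\theta,\theta')-1_{W(\theta)}(\theta')(\lambda_+T-y').$$

**Lemma 1.** *For every bounded set $\mathcal C$, we have $g(\theta,\theta')+g(\theta',\theta)\ge0$ and*

$$\mu\{x\in\mathcal C:\hat w_{\mathcal C}>\tau(\Lambda)\}\ge\Big(1-\frac1\Lambda\Big)\mu(\mathcal C)+\frac1{\Lambda|W|}\iint g\,d\theta\,d\theta'.\tag{6}$$

*Consequently, for every nondecreasing $C^1$ function $\phi$ with $\phi(0)=0$,*

$$\int_{\mathcal C}\phi(\hat w_{\mathcal C})\,d\mu\ge\mu(\mathcal C)\int_B\phi(\hat w_B)\,d\mu.\tag{7}$$

*Proof.* The part of $U'$ above $T'$ has length $y'-T'$. Therefore

$$J(\theta,\theta')\ge\lambda_+T-y'-(\lambda_-T-T')_+.\tag{8}$$

The first claim is now clear unless $\theta'\in W(\theta)$ and, say, $T'<\lambda_-T$. In that case we use (8) together with $J(\theta',\theta)\ge0$, $y\geq T$ and $\lambda_+>1$:

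$$g(\theta,\theta')+g(\theta',\theta)\ge(1-\lambda_-)T-(\lambda_+-1)T'\ge(1-\lambda_+\lambda_-)T\ge0.$$

By the continuity of $\hat w_{\mathcal C}$,

$$\int J\,d\theta'\le r^m\tau(\Lambda)T=T\int_{W(\theta)}(\lambda_+-\Lambda)\,d\theta'.$$

Hence $\iint g\le|W|\int(y-\Lambda T)\,d\theta$. The left side of (6) is at least

$$\int(y-T)\,d\theta=\Big(1-\frac1\Lambda\Big)\int y\,d\theta+\frac1\Lambda\int(y-\Lambda T)\,d\theta,$$

and (6) follows from $y\geq f$. Integrating over the levels gives (7), because levels above $\tau(1)$ contribute nothing for the ball. □

Moving the origin to infinity shows that roughening a flat boundary does not help.

**Lemma 2.** *Let $\mathcal H$ be a half-space and suppose that $\mathcal C\triangle\mathcal H$ is bounded. For $r>0$ and $\phi$ as in Lemma 1,*

$$\int\big[1_{\mathcal C}\phi(w_{\mathcal C}(x,r))-1_{\mathcal H}\phi(w_{\mathcal H}(x,r))\big]d\mu\ge0.$$

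*Proof.* Let $O$ be a ball containing $\mathcal C\triangle\mathcal H$. Let $B^R\subset\mathcal H$ be the ball of radius $R$ tangent to $\partial\mathcal H$ at a fixed point, and set $\mathcal C^R=(\mathcal C\cap O)\cup(B^R\setminus O)$. Apply (7) with the center of $B^R$ as the origin and $r/R$ in place of $r$:

$$\int\big[1_{\mathcal C^R}\phi(\hat w_{\mathcal C^R})-1_{B^R}\phi(\hat w_{B^R})\big]d\mu\ge(\mu(\mathcal C^R)-\mu(B^R))\int_B\phi(\hat w_B)\,d\mu=O(1/R).$$

The integrand on the left is bounded and vanishes outside a fixed bounded set. As $R\to\infty$, it converges almost everywhere to the integrand in the statement. □

### 3.2 Inversions

For $\eta\le1/8$, we call $\mathcal C$ *$\eta$-round* if $B_{1-\eta}\subset\mathcal C\subset B_{1+\eta}$. Such a set may still have many holes. We measure its irregularity by counting *inversions*, that is, pairs in which a point of $\mathcal C$ lies farther from the origin than a point of its complement:

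$$I_a(\theta,\theta')=\iint_{0<t<t'<t+a}\big(1[t\notin U,\,t'\in U']+1[t\notin U',\,t'\in U]\big)\,dt\,dt'.$$

We also set $G_a(s)=\min(s^2,a|s|)$ and

$$Z(U)=\int_{U\triangle(0,f)}|t-f|\,dt,\qquad Y_a(U)=\int_{U\triangle(0,f)}\min(|t-f|,a)\,dt.$$

Notice that $G_a(s_1+s_2)\le4(G_a(s_1)+G_a(s_2))$. Since $Z(U)=\int_Ut\,dt-f^2/2$, expanding the indicators gives

$$I_\infty=\int_Ut\,dt+\int_{U'}t\,dt-ff'=Z(U)+Z(U')+\tfrac12(f-f')^2.\tag{9}$$

**Lemma 3.** *For sections of an $\eta$-round set and $0<a\le1/2$,*

(i) $\displaystyle\iint_{t,t'>0,\ |t-t'|<a}|1_U(t)-1_{U'}(t')|\,dt\,dt'=a^2+2I_a$;

(ii) $G_a(f-f')\le2I_a$;

(iii) $\min(Y_a(U),a^2)\le KI_a$;

(iv) $G_a(|U'\triangle(0,f)|)\le K(Y_a(U')+G_a(f-f'))$.

*Proof.* For $0<\sigma<a$ we have $\int_0^\infty(1_U(t)-1_{U'}(t+\sigma))\,dt=f-f'+\sigma$. Together with the identity $|i-j|=i-j+2(1-i)j$ for $i,j\in\{0,1\}$, this gives (i). It also gives $I_a\ge\int_0^a(|f-f'|-\sigma)_+\,d\sigma$, which implies (ii).

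At least half of a set of length $s$ lies at distance $s/4$ or more from $f'$. Hence $G_a(|U'\triangle(0,f')|)\le8Y_a(U')$, and (iv) follows.

For (iii), divide $(0,\infty)$ into consecutive intervals of length $l=a/4$. We may assume that $I_a<l^2/4$. Call an interval *full* for a section if the section covers at least half of it, and *void* otherwise. If an interval is void for one section, the next two are void for the other, since otherwise $I_a\ge l^2/4$. Let $j_0$ be the first index that is void for either section. Then all intervals with $j<j_0$ are full for both sections, and all with $j\ge j_0+2$ are void for both.

Fill the intervals with $j\le j_0-2$ and empty those with $j\ge j_0+3$, obtaining $\tilde U$ and $\tilde U'$. Every changed point forms inversions with at least half of an adjacent interval of the other section. Thus $|U\triangle\tilde U|\le2I_a/l$.

All inversions of the new pair lie in the four remaining intervals, so they are counted in $I_a$. By (9), $Z(\tilde U)\le I_a$. Therefore

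$$Y_a(U)\le Z(\tilde U)+3a|U\triangle\tilde U|\le KI_a.\qquad\square$$

Next we average over directions:

$$N(a)=a^{-m-1}\iint_{\gamma<a}I_a\,d\theta\,d\theta',\qquad\bar Z=\int Z(U)\,d\theta.$$

The second inequality below is a calibration by concentric spheres, in the spirit of [2].

**Lemma 4.** *Let $\mathcal C$ be $\eta$-round. For $0<r\le a\le1/2$, we have $N(a)\le KN(r)$ and*

$$P_r(\mathcal C)\ge\int P_r(B_{f(\theta)})\,d\theta+crN(r)-Kr\bar Z.$$

*Proof.* Let $i(\gamma,\sigma)$ be the mean of $|\{t>0:t\notin U,\ t+\sigma\in U'\}|$ over pairs of directions at the angle $\gamma$. Up to a dimensional constant,

$$N(r)=r^{-m-1}\int_0^r\int_0^ri(\gamma,\sigma)\sin^{m-2}\gamma\,d\gamma\,d\sigma.$$

Divide the geodesic from $\theta$ to $\theta'$, and the shift in $t$, into $j$ equal steps. If the end points form an inversion, so does one of the steps. Thus $i(j\gamma,j\sigma)\le j\,i(\gamma,\sigma)$. As $\sin j\gamma\le j\sin\gamma$, we get $N(jr)\le N(r)$ for $jr\le1$. Since $a^{m+1}N(a)$ is nondecreasing, the first claim follows.

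The identity for $|i-j|$ used in Lemma 3 gives

$$P_r(\mathcal C)=\int_{\mathcal C}h(t)\,d\mu+2r^{-m}\iint_{\|x-x'\|<r,\ \|x\|<\|x'\|}1[x\notin\mathcal C,\,x'\in\mathcal C]\,d\mu\,d\mu.$$

Here $h(t)=2w_B(e_1,rt^{-1/m})-1$ for a unit vector $e_1$. The double integral vanishes for centered balls. In general the last term is at least $crN(r/2)\ge crN(r)$.

The function $s\mapsto w_B(e_1,s)=\mu\{z\in B:2\langle z,e_1\rangle>-s\|z\|^2\}$ is Lipschitz on $(0,1]$. So $h$ is $Kr$-Lipschitz on $[1-\eta,1+\eta]$, and

$$\Big|\int_Uh\,dt-\int_0^fh\,dt\Big|\le KrZ(U).\qquad\square$$

### 3.3 Second Order Estimates

We first show that each direction may be treated as if it belonged to a ball, with an error controlled by inversions.

**Lemma 5.** *Let $\mathcal C$ be $\eta$-round and $4mr\le\eta$. Let $\Theta(t,w)$ be a $C^2$ function with $\Theta(t,0)=0$, such that $|\Theta_w|$, $|\Theta_{ww}|$ and $r|\Theta_t|$ are at most $L_0$ for $|t-1|\le2\eta$. Then $H(\mathcal C)=\int_{\mathcal C}\Theta(t,\hat w_{\mathcal C})\,d\mu$ satisfies*

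$$\Big|H(\mathcal C)-\int H(B_{f(\theta)})\,d\theta\Big|\le KL_0\,rN(r).$$

*Proof.* Take $L_0=1$ and $a=4mr$. Only $|t-1|\le2\eta$ matters, and (5) then involves only $\gamma<a$ and $|t-t'|<a$. By Lemma 4, it suffices to bound all errors by $Kr^{-m}\iint_{\gamma<a}I_a$.

Call $\theta$ *rough* if $Y_a(U)>a^2$, and replace $U$ by $(0,f)$ in all rough directions. By (5), the change in $H$ is at most $Kr^{-m}$ times the left side of Lemma 3(i), summed over the old and the new sections and integrated over pairs with $\gamma<a$ and a rough member. For such pairs $I_a\ge ca^2$, by Lemma 3(iii). The old sections contribute $a^2+2I_a\le KI_a$. The new ones satisfy $|U\triangle(0,f)|\le Ka$, so they contribute at most $Ka^2+2a|f-f'|\le KI_a$.

We may thus work with the new sections. Keeping the old values of $I_a$, Lemma 3 gives

$$Y_a(U)+Y_a(U')+G_a(f-f')+G_a(|U'\triangle(0,f)|)\le KI_a.\tag{10}$$

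Fix $\theta$ and put $z(t)=\hat w_{\mathcal C}(t,\theta)-\hat w_{B_f}(t)$. By Taylor's formula, $\int_U\Theta(t,\hat w_{\mathcal C})\,dt-H(B_f)$ equals

$$\int(1_U-1_{(0,f)})\Theta(t,\hat w_{\mathcal C})\,dt+\int_0^f\Theta_w(t,\hat w_{B_f})z\,dt+O\Big(\int z^2dt\Big).\tag{11}$$

In the first term, $\Theta(t,\hat w_{\mathcal C})$ is bounded and $K/r$-Lipschitz in $t$, while $1_U-1_{(0,f)}$ has integral zero. So this term is $O(Y_a(U)/r)$.

For the last term, let $s=|U'\triangle(0,f)|$. The contribution of $\theta'$ to $r^mtz(t)$ is at most $\min(s,2a)$ in absolute value, and its absolute integral in $t$ is at most $2as$. The Cauchy–Schwarz inequality gives

$$\int z^2dt\le Kr^{-m}\int_{\gamma<a}G_a(s)\,d\theta'.$$

The middle term equals $\iint(1_{(0,f)}-1_{U'})(t')\,\Xi_\gamma(f,t')\,dt'\,d\theta'$, where

$$\Xi_\gamma(f,t')=r^{-m}\int_0^f1[\lambda_-t<t'<\lambda_+t]\,\Theta_w(t,\hat w_{B_f}(t))\,\frac{dt}t.$$

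On $[1-\eta,1+\eta]^2$, this function is bounded by $Kr^{1-m}$ and is $Kr^{-m}$-Lipschitz in each variable. Replacing $U'$ by $(0,f')$ therefore costs at most $Kr^{-m}Y_a(U')$. After this replacement, the pairs $(\theta,\theta')$ and $(\theta',\theta)$ together contribute

$$\int_{f'}^f\big[\Xi_\gamma(f,t')-\Xi_\gamma(f',t')\big]dt'=O\big(r^{-m}G_a(f-f')\big).$$

By (10), all these errors have the required size. □

Put $\bar f=\mu(\mathcal C)$ and $u=f-\bar f$. Let $v$ be the projection of $u$ onto the spherical harmonics of degree at most $n$. The next lemma extracts the gradient of $v$, with the correct constant, from the last term of (6).

**Lemma 6.** *Fix $n\ge1$ and $0<s_0<1/2$. There are constants $K_1,\eta_1>0$, depending only on $m,n,s_0$, with the following property. If $\eta\le\eta_1$, $r\le r_0(m,n,s_0,\eta)$ and $\Lambda=1+mrs$ with $s_0\le s\le1-s_0$, then every $\eta$-round set satisfies*

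$$\mu\{x\in\mathcal C:\hat w_{\mathcal C}>\tau(\Lambda)\}\ge\Big(1-\frac1\Lambda\Big)\Big(\bar f+\frac{1-K_1\eta}{2m^2}\|\nabla v\|^2-K_1\eta N(r)\Big).$$

*Proof.* In this proof, constants may depend on $n$ and $s_0$. Let $a=4mr$. As $r\to0$,

$$\frac{\lambda_+(r\|z\|)-1}{mr}\to\sqrt{1-\|z\|^2}\tag{12}$$

with all derivatives, locally uniformly in the open unit ball of $\mathbb R^{m-1}$. So the angular radius of $W(\theta)$ is $\gamma_0=r\sqrt{1-s^2}\,(1+o(1))$.

The idea is to move this cap slightly. Define

$$\xi=-\frac{rs}m\nabla v,\qquad\theta^*=\exp_\theta\xi(\theta),\qquad\Sigma(\theta,\theta')=1_{W(\theta^*)}(\theta')-1_{W(\theta)}(\theta').$$

Since $v$ lies in a finite-dimensional space, $\|\xi\|_{C^2}\le Kr\|v\|\le K\eta r$. Hence $\Sigma$ vanishes outside a band $|\gamma-\gamma_0|\le K\eta r$. For each $\theta$, this band has measure at most $K\eta|W|$. In the band, $\lambda_-\le1/\lambda_+\le1-s_0r$.

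*Step 1: a pointwise bound.* Put

$$\bar I(\theta)=a^{1-m}\int_{\gamma<a}I_a\,d\theta',$$

so that $\int\bar I\,d\theta=a^2N(a)$. Comparing $f$ and $f'$ with a third direction within the angle $a/2$ of $\theta$ and averaging, we get

$$G_a(f-f')\le K(\bar I+\bar I')\quad\text{for }\gamma\le a/2.\tag{13}$$

Call $\theta$ *regular* if $\bar I\le\delta^2r^2$, where $\delta$ is a small constant depending on $m$ and $s_0$. Lemma 3 gives $\min(|U'\triangle(0,f)|,a)^2\le KI_a$. By (5), a regular direction therefore has $|\hat w_{\mathcal C}-\hat w_{B_f}|\le K\delta$ for all $t$.

The function $\hat w_{B_f}$ is nondecreasing, and its slope is at least $c/r$ within the distance $s_0r/2$ of $f/\Lambda$. Thus $|T-f/\Lambda|\le K\delta r$, and in particular $T\le f-s_0r/2$. By Lemma 3(iii),

$$0\le y-f=|(0,T)\setminus U|\le KY_a(U)/r\le K\bar I/r.$$

If both members of a pair in the band are regular, (13) gives $|T-T'|\le K\delta r$. For small $\delta$, the last term in (8) then vanishes. So $J\ge(\lambda_+T-y')_+$, and hence $g\ge\Sigma\cdot(\lambda_+T-y')$.

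Let $\tilde T=T$ in regular directions and $\tilde T=f$ otherwise, and put $\tilde g=\Sigma\cdot(\lambda_+\tilde T-f')$. We claim that

$$g(\theta,\theta')+g(\theta',\theta)\ge\tilde g(\theta,\theta')+\tilde g(\theta',\theta)-K\,1_{\rm band}\,(\bar I+\bar I')/r.$$

Outside the band this is Lemma 1. For two regular directions it was just shown. Otherwise $\bar I+\bar I'\ge\delta^2r^2$, so (13) gives

$$|\tilde g|\le Kr+|f-f'|\le K(\bar I+\bar I')/r,$$

and Lemma 1 applies again. Integration yields

$$\frac1{|W|}\iint g\ge\frac1{|W|}\iint\tilde g-K\eta rN(r).\tag{14}$$

*Step 2: the integral of $\tilde g$.* Consider the mean of $\sqrt{1-\|z+z_0\|^2}$ over $\|z\|<\sqrt{1-s^2}$. It is a smooth radial function of $z_0$ near the origin. By the divergence theorem, its Laplacian at the origin is $-(m-1)/s$. The corresponding mean over a spherical cap is also radial, so (12) gives, for small $r$,

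$$\frac1{|W|}\int\Sigma\lambda_+\,d\theta'=-\frac{m|\xi|^2}{2rs}(1+O(\eta))=-\frac{rs}{2m}|\nabla v|^2(1+O(\eta)).$$

Moreover, $\tilde T=1+O(\eta)$.

Let $\mathcal A$ be the operator of averaging over the caps $W(\theta)$. On harmonics of a fixed degree, it acts as a scalar that tends to 1 as $r\to0$. The image of $d\theta$ under $\theta\mapsto\theta^*$ has the density $1-\operatorname{div}\xi+O(\|\xi\|_{C^2}^2)$. Therefore

$$\begin{aligned}-\frac1{|W|}\iint\Sigma f'&=\int\big(\mathcal Au(\theta)-\mathcal Au(\theta^*)\big)d\theta\\&=\int\mathcal Au\,\operatorname{div}\xi\,d\theta+O(r^2\|v\|^2)=\frac{rs}m\|\nabla v\|^2(1+O(\eta)).\end{aligned}$$

Altogether $|W|^{-1}\iint\tilde g=\frac{rs}{2m}\|\nabla v\|^2(1+O(\eta))$. Insert this and (14) into (6), and use $1-1/\Lambda=mrs/\Lambda$. □

## 4 AUXILIARY RESULTS ON NEAREST NEIGHBOR MOMENTS

### 4.1 A Decomposition of the Boundary Effect

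Let $\mu(\mathcal C)=1$ and $\omega_x(r)=\mu(B(x,r)\cap\mathcal C)=r^m(1-w_{\mathcal C}(x,r))$. Counting the sample points in $B(x,r)$ gives the standard formula [5, 11]

$$P(d_k>r\mid X_1=x)=Q(\omega_x(r)),\qquad Q(z)=\int_z^\infty q,\qquad q(z)=k\binom{M-1}kz^{k-1}(1-z)_+^{M-k-1}.$$

Set $\epsilon=M^{-1/m}$ and

$$\phi_0(\varrho,w)=\varrho^{\alpha-1}\big[Q(\varrho^m(1-w)/M)-Q(\varrho^m/M)\big].$$

To a function $\phi_j$ we associate a functional on sets of finite volume,

$$F_j(\mathcal C)=\frac1\epsilon\int_0^\infty\int_{\mathcal C}\phi_j\big(\varrho,w_{\mathcal C}(x,\epsilon\varrho)\big)\,d\mu\,d\varrho.\tag{15}$$

Integrating the difference of the tail probabilities against $r^{\alpha-1}dr$ gives

$$L(\mathcal C)-L(B)=\epsilon^{\alpha+1}(F_0(\mathcal C)-F_0(B)).$$

We will bound $\phi_0$ from below by the sum of a main part, a small linear part and a tail. Choose smooth functions $\chi,\zeta$ with values in $[0,1]$ as follows: $\chi=1$ on $[0,1-2^{-m}]$, $\chi=0$ on $[1-2^{-m-1},1]$, $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. For a small $\kappa>0$, define

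$$\phi_2=\kappa\varrho^{\alpha+mk-1}\zeta(\varrho)w,\qquad\psi=\int_0^w\chi\,\partial_w(\phi_0-\phi_2),\qquad\phi_1=\zeta(\varrho\sqrt\epsilon)\psi,\qquad\phi_3=\psi-\phi_1.$$

Let $\phi=\phi_1+\phi_2+\phi_3$ and $F=F_1+F_2+F_3$.

Since $M^{-1}q(z/M)\to z^{k-1}e^{-z}/\Gamma(k)$, the function $\phi(\varrho,\cdot)$ converges in $C^1$ to a limit $\phi_\infty(\varrho,\cdot)$. With $\tau_0(s)=\mu\{x\in B:x_1>s\}$, put

$$c_*=m\int_0^\infty\varrho\int_0^1\phi_\infty(\varrho,\tau_0(s))\,ds\,d\varrho\in(0,\infty).$$

This number does not depend on $\kappa$, because $\phi=\phi_0$ for $w\le1-2^{-m}$. We take $\kappa$ so small that $\phi_2$ contributes less than $c_*/8$ to it.

**Lemma 7.** *For a sufficiently small fixed $\kappa$ and all large $M$, the following hold.*

(i) *The functions $\phi_1,\phi_2,\phi_3$ are nondecreasing in $w$. For $j=1,2,3$ and $i+l\le3$,*

$$|(\varrho\partial_\varrho)^i\partial_w^l\phi_j|\le Kb(\varrho),\qquad b(\varrho)=\min(\varrho^{\alpha+mk-1},\varrho^{-2m-6}).$$

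(ii) *If $\mu(\mathcal C)=1$, then $L(\mathcal C)-L(B)\ge\epsilon^{\alpha+1}(F(\mathcal C)-F(B))$.*

(iii) *The function $\mathcal E(f)=F_1(B_f)+F_2(B_f)$ converges to $c_*f^{1-1/m}$ in $C^2([7/8,9/8])$. Moreover, $F(B)\to c_*$, and $|F(B_f)-F(B)|\le K|f-1|$ on this interval.*

*Proof.* We have $\partial_w\phi_0=\varrho^{\alpha+m-1}M^{-1}q(\varrho^m(1-w)/M)$. On the support of $\chi$, this function and the derivatives in question are $O(\varrho^{\alpha+mk-1}e^{-c\varrho^m})$. Also,

$$\partial_w\phi_0\ge c\varrho^{\alpha+mk-1}\quad\text{for }\varrho\le2,\ w\le1-2^{-m-2}.$$

These facts give (i).

In $\phi_0-\phi=\int_0^w(1-\chi)\partial_w(\phi_0-\phi_2)$, the integrand can be negative only for $\varrho\le2$ and beyond $1-2^{-m-2}$. For small $\kappa$, this loss is outweighed by the integral over $[1-2^{-m-1},1-2^{-m-2}]$. Hence $0\le\phi\le\phi_0$.

For $x\in B$ and $r\le2$, convexity gives $\omega_x(r)\ge(r/2)^m$, that is, $w_B\le1-2^{-m}$. For $r>2$ the integrand of $F_0(B)$ vanishes. Thus $F(B)=F_0(B)$, which proves (ii).

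The functionals $F_1$ and $F_2$ involve only radii up to $2\sqrt\epsilon$. So for an $\eta$-round set, points with $\|x\|\le1/2$ contribute nothing. Substituting $\varrho\|x\|$ for $\varrho$, we get

$$F_j(\mathcal C)=\frac1\epsilon\int_0^{4/\sqrt\epsilon}\int_{\mathcal C}t^{1/m}\phi_j(\varrho t^{1/m},\hat w_{\mathcal C})\,d\mu\,d\varrho,\qquad j=1,2,\tag{16}$$

where $\hat w_{\mathcal C}$ is defined with $r=\epsilon\varrho$.

For $\mathcal C=B_f$, substitute $t=f/\Lambda$ and $\Lambda=1+mrs$. Then $\hat w_{B_f}=\tau(1+mrs)$ does not depend on $f$, and it tends to $\tau_0(s)$. By (i), the third derivative of $\mathcal E$ is uniformly bounded, and $\mathcal E(f)\to c_*f^{1-1/m}$ by dominated convergence. This implies convergence in $C^2$. Finally, (3) and (i) give $|F_3(\mathcal C)-F_3(\mathcal D)|\le K\epsilon\,\mu(\mathcal C\triangle\mathcal D)$, which completes (iii). □

### 4.2 Sets Close to a Ball

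For an $\eta$-round set, define

$$D=\int_{\mathcal C\triangle B_{\bar f}}|t-\bar f|\,d\mu=\bar Z+\tfrac12\|u\|^2.$$

Estimating each section and using Jensen's inequality, we have $\mu(\mathcal C\triangle B_{\bar f})^2\le4D$.

**Lemma 8.** *There exist $\eta,c>0$ such that, for all large $M$, every $\eta$-round set with barycenter at the origin satisfies*

$$F(\mathcal C)\ge F(B_{\bar f})+cD.$$

*Proof.* Put $\mathcal N=\int_0^1\varrho^{\alpha+mk}N(\epsilon\varrho)\,d\varrho$. This is finite, because $N(a)\le K/a$. By Lemma 4, $N(a)\le K\mathcal N$ for $\epsilon\le a\le1/2$. Hence

$$\int_0^{4/\sqrt\epsilon}\varrho\,b(\varrho)N(\epsilon\varrho)\,d\varrho\le K\mathcal N.$$

Below, $K_1$ may depend on $n$, whereas $c$ and $K$ do not. None of these constants depends on $\eta$. We always take $M$ large after the other parameters have been chosen.

*The main part.* Write the integrand of $F_1$ in (16) as $\phi_1(\varrho,\hat w_{\mathcal C})+\Theta(t,\hat w_{\mathcal C})$. Lemma 5 applies to $\Theta$ with $L_0=K\eta b(\varrho)$, and the total error is at most $K\eta\mathcal N$.

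The remaining part is

$$\frac1\epsilon\iint\partial_w\phi_1(\varrho,w)\,\mu\{x\in\mathcal C:\hat w_{\mathcal C}>w\}\,dw\,d\varrho.$$

For $\mathcal C=B$, it tends to a limit larger than $7c_*/8$. Fix $s_0$ so small that the range

$$s_0\le\varrho\le1/s_0,\qquad w=\tau(1+mrs),\quad s_0\le s\le1-s_0,$$

contributes at least $3c_*/4$ for the ball when $M$ is large. We use Lemma 6 in this range and Lemma 1 elsewhere. Since this part of $F_1(B_f)$ is linear in $f$, we obtain

$$F_1(\mathcal C)\ge\int F_1(B_{f(\theta)})\,d\theta+\frac{3c_*}{8m^2}(1-K_1\eta)\|\nabla v\|^2-K_1\eta\mathcal N.\tag{17}$$

*The linear part.* Lemma 4 gives

$$F_2(\mathcal C)\ge\int F_2(B_{f(\theta)})\,d\theta+c\mathcal N-K\bar Z.\tag{18}$$

By Lemma 7(iii), the integrals in (17) and (18) add up to

$$\int\mathcal E(f)\,d\theta\ge\mathcal E(\bar f)-\Big(\frac{(m-1)c_*}{2m^2}+K\eta\Big)\|u\|^2.\tag{19}$$

*The tail.* Fix $r=\epsilon\varrho\ge\sqrt\epsilon$. By Taylor's formula, replacing $B_{\bar f}$ by $\mathcal C$ changes the inner integral of $F_3$ by

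$$\int(1_{\mathcal C}-1_{B_{\bar f}})\Psi\,d\mu+O\big(b(\varrho)\epsilon^{-m}\mu(\mathcal C\triangle B_{\bar f})^2\big),$$

where

$$\Psi(x)=\phi_3(\varrho,w_{B_{\bar f}}(x,r))-r^{-m}\int_{B_{\bar f}\cap B(x,r)}\partial_w\phi_3(\varrho,w_{B_{\bar f}})\,d\mu.$$

The function $\Psi$ is radial and $Kb(\varrho)/r$-Lipschitz, and the two sets have the same volume. So the change is $O(b(\varrho)\epsilon^{-m}D)$. Integration over $\varrho\ge\epsilon^{-1/2}$ gives

$$|F_3(\mathcal C)-F_3(B_{\bar f})|\le K\epsilon D.\tag{20}$$

*The spectral gap.* The barycenter condition reads

$$\iint\theta\,t^{1/m}(1_U-1_{(0,\bar f)})\,dt\,d\theta=0.$$

Hence $\int\theta u\,d\theta=O(D)$. The degree one component of $u$ thus has squared norm at most $KD^2\le K\eta D$. On harmonics of degree two or more, the eigenvalues of the negative Laplacian are at least $2m$. So, as in [8],

$$\|\nabla v\|^2\ge2m\big(\|u\|^2-\|u-v\|^2-K\eta D\big).$$

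Since $3m/2>m-1$, Equations (17)–(20) yield

$$F(\mathcal C)-F(B_{\bar f})\ge c(\|u\|^2+\mathcal N)-K(\bar Z+\|u-v\|^2)-K_1\eta(D+\mathcal N).\tag{21}$$

*Choice of the parameters.* Let $2\eta\le R\le1/2$, and let $\mathcal A_R$ denote averaging over caps of radius $R$. Then $I_R=I_\infty$, so (9) gives

$$\bar Z+\|u-\mathcal A_Ru\|^2\le KR^2N(R)\le KR^2\mathcal N.$$

The operator $\mathcal A_R$ is compact and commutes with rotations. Hence its eigenvalues on harmonics of degree above some $n(R)$ are at most $1/2$. With $n=n(R)$, we get $\|u-v\|\le2\|u-\mathcal A_Ru\|$.

First choose $R$ so small that the middle term of (21) is absorbed by half of $c\mathcal N$. This fixes $n$ and $K_1$. Since $D\le K(\|u\|^2+\mathcal N)$, a sufficiently small $\eta$ lets us absorb the last term as well, and the claim follows. □

Next we allow deep holes and distant components of small total volume.

**Lemma 9.** *There exist $\delta,c>0$ such that, for all large $M$, the conditions $\mu(\mathcal C)=1$ and $\mu(\mathcal C\triangle B)\le\delta$ imply*

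$$F(\mathcal C)\ge F(B)+c\operatorname{as}(\mathcal C)^2.$$

*Proof.* Fix $\eta$ from Lemma 8. For $0<h\le\eta/2$, put

$$\mathcal C_h=(\mathcal C\cup B_{1-h})\cap B_{1+h},\qquad A_h=\mathcal C\triangle\mathcal C_h,\qquad\nu(h)=\mu(A_h)\le\delta.$$

Let $\nu(h,r)$ be the measure of the part of $A_h$ within the distance $r$ of the spheres $\partial B_{1\pm h}$, and set

$$S(h)=\epsilon^{-1}\int_0^\infty b(\varrho)\nu(h,\epsilon\varrho)\,d\varrho.$$

We claim that

$$F(\mathcal C)\ge F(\mathcal C_h)+F_2(A_h)-KS(h).\tag{22}$$

Fix a radius $r$. An added point has $w_{\mathcal C_h}=0$ unless it is counted in $\nu(h,r)$. At the retained points, $w$ can increase only through removed points counted in $\nu(h,r)$. As $\phi_1$ and $\phi_3$ are nondecreasing, $F_1+F_3$ increases by at most $KS(h)$.

For $F_2$, observe that

$$|1_{\mathcal C}(x)-1_{\mathcal C}(x')|=|1_{\mathcal C_h}(x)-1_{\mathcal C_h}(x')|+|1_{A_h}(x)-1_{A_h}(x')|,$$

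unless one of the spheres separates the two points and one of them lies in $A_h$. Thus $P_r(\mathcal C)\ge P_r(\mathcal C_h)+P_r(A_h)-K\nu(h,r)$, and (22) follows.

For any set $A$, the quantity $2P_r(A)$ is the mean of $\mu(A\triangle(A+z))$ over $\|z\|<r$. Hence $P_{jr}(A)\le jP_r(A)$ for integers $j\geq1$. Also, $P_{jr}(A)\ge\mu(A)/2$ once $(jr)^m\ge2\mu(A)$. Consequently,

$$F_2(A_h)\ge c\min(\epsilon^{-1},\delta^{-1/m})\,\nu(h).$$

The barycenter $z$ of $\mathcal C_h$ is $O(\delta)$. So for small $\delta$, Lemma 8 applies to $\mathcal C_h-z$. Denoting its value of $D$ by $D_h$ and using Lemma 7(iii), we get

$$F(\mathcal C_h)\ge F(B)+cD_h-K\nu(h).$$

It remains to choose $h$. A given point is within the distance $r$ of the two spheres only for a set of $h$ of length $O(r)$. Let $h_0=\eta/8$. By averaging, for each $h_1\in\{h_0,2h_0\}$ there is an $h\in[h_1,2h_1]$ with $S(h)\le K\nu(h_1)$.

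Let $0<\beta<1/2$. If $\nu(2h_0)\ge\beta\nu(h_0)$, we take $h_1=h_0$ and get $S(h)\le K\nu(h)/\beta$. Otherwise we take $h_1=2h_0$ and get

$$S(h)\le K\beta\big(\nu(h_0)-\nu(2h_0)\big)\le K\beta D_h.$$

The last step holds because the points of $A_{h_0}\setminus A_{2h_0}$ are then unchanged, and they enter $D_h$ with weight at least $h_0/2$. In both cases, (22) gives

$$F(\mathcal C)-F(B)\ge(c-K\beta)D_h+\big(c\min(\epsilon^{-1},\delta^{-1/m})-K/\beta\big)\nu(h).$$

Choose first $\beta$, and then $\delta$ and $\epsilon$, small. The right side is then at least $c(D_h+\nu(h))$. This suffices, since $\mu(\mathcal C\triangle B(z,1))\le2\nu(h)+2\sqrt{D_h}$. □

### 4.3 General Sets

We use the following classical facts on sets of finite perimeter [13], besides the coarea formula.

- Sets with uniformly bounded perimeters have a subsequence converging in $L^1_{\rm loc}$ to a set of finite perimeter.
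- If $A$ fills at most half of a cube $O$, its perimeter inside $O$ is at least $c\mu(A\cap O)^{1-1/m}$.
- For a set of finite volume, $\operatorname{Per}(A)\ge mV_m\mu(A)^{1-1/m}$, with equality only for balls.
- At almost every point $x_0$ for the perimeter measure, there is a half-space $\mathcal H$ with $x_0\in\partial\mathcal H$ and $\mu((A\triangle\mathcal H)\cap B(x_0,l))=o(l^m)$. At such points, the perimeter in $B(x_0,l)$ is asymptotic to $V_{m-1}l^{m-1}$.

**Lemma 10.** *If $\mu(\mathcal C_M)=1$ and $\limsup F(\mathcal C_M)\le c_*$ along a sequence $M\to\infty$, then $\operatorname{as}(\mathcal C_M)\to0$.*

*Proof.* We may pass to subsequences. As $F_2(\mathcal C_M)$ is bounded, $P_r(\mathcal C_M)\le K\epsilon$ for some $r\in[\epsilon/2,\epsilon]$. Mollifying $1_{\mathcal C_M}$ at the scale $r$ changes it by $O(\epsilon)$ in $L^1$ and gives a function whose gradient is bounded in $L^1$. By the coarea formula, some level set $\tilde{\mathcal C}_M$ of this function has perimeter $O(1)$ and satisfies $\mu(\tilde{\mathcal C}_M\triangle\mathcal C_M)=O(\epsilon)$.

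Divide $\mathbb R^m$ into cubes of $\mu$-measure 4, and order the masses of $\tilde{\mathcal C}_M$ in them as $a_1\ge a_2\ge\cdots$. Then $\sum a_j^{1-1/m}\le K$, so $\sum_{j>l}a_j\le Kl^{-1/m}$.

By a diagonal argument, we group the cubes that remain at a bounded distance from each other. This gives translations $z_M^i$ that drift apart, and sets $\mathcal C^i$ of finite perimeter, such that

$$\mathcal C_M-z_M^i\to\mathcal C^i\text{ in }L^1_{\rm loc},\qquad\sum_i\mu(\mathcal C^i)=1.$$

Regard $F(\mathcal C_M-z_M^i)$ as a measure in the variable $x$ of (15), and let $\nu^i$ be its weak-$*$ limit. Then $\sum_i\nu^i(\mathbb R^m)\le c_*$. We claim that

$$\nu^i(\mathbb R^m)\ge\frac{c_*}{mV_m}\operatorname{Per}(\mathcal C^i).\tag{23}$$

To see this, assume $z_M^i=0$, and take a point $x_0$ at which $\mathcal C^i$ has a tangent half-space $\mathcal H$. Fix $l>0$, $0<\beta<1$ and $\varrho>0$, and put $r=\epsilon\varrho$. By averaging, choose $l'\in((1-\beta)l,(1-\beta/2)l)$ so that the part of $\mathcal C_M\triangle\mathcal H$ within the distance $2r$ of $\partial B(x_0,l')$ has measure at most

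$$\frac{Kr}{\beta l}\,\mu\big((\mathcal C_M\triangle\mathcal H)\cap B(x_0,l)\big).$$

Apply Lemma 2 to the set that equals $\mathcal C_M$ in $B(x_0,l')$ and $\mathcal H$ outside it. Estimate the contribution within the distance $r$ of the sphere by (3). This gives

$$\liminf_M\frac1\epsilon\int_{\mathcal C_M\cap B(x_0,l)}\phi(\varrho,w_{\mathcal C_M})\,d\mu\ge\frac{V_{m-1}((1-\beta)l)^{m-1}}{V_m}\,\varrho\int_0^1\phi_\infty(\varrho,\tau_0(s))\,ds-\frac{\varrho b(\varrho)}\beta\,o(l^{m-1}),$$

where $o(l^{m-1})$ does not depend on $\varrho$. Integrate in $\varrho$ with Fatou's lemma, and let $l\to0$ and then $\beta\to0$. The density of $\nu^i$ with respect to the perimeter measure is thus at least $c_*/(mV_m)$, which proves (23).

The isoperimetric inequality now gives

$$\sum_i\mu(\mathcal C^i)^{1-1/m}\le\sum_i\frac{\operatorname{Per}(\mathcal C^i)}{mV_m}\le1.$$

Since the volumes add up to 1, only one $\mathcal C^i$ has positive volume, and it is a unit ball. □

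## 5 PROOFS OF THEOREMS 1 AND 2

### 5.1 Optimality of the Ball

*Proof of Theorem 1.* First let $p$ be uniform on a set $\mathcal C$ with $\mu(\mathcal C)=1$, and take $\delta$ from Lemma 9. If $\operatorname{as}(\mathcal C)<\delta/2$, that lemma applies after a translation. By Lemma 10 and $F(B)\to c_*$, there is a $c>0$ such that, for all large $M$, every other set satisfies $F(\mathcal C)\ge F(B)+c$. In both cases,

$$F(\mathcal C)-F(B)\ge c\operatorname{as}(\mathcal C)^2,$$

and Lemma 7(ii) gives (4).

Now let $p\le1/V_m$ be any density with $L(p)<\infty$, and fix $M\ge M_0$. Divide $\mathbb R^m$ into cubes $O$ of side $1/j$, and choose a set $\mathcal C_j$ with $\mu(\mathcal C_j\cap O)=\int_Op\,dx$ for each cube. Samples from $p$ and from $\mathcal C_j$ can be coupled so that corresponding points lie in the same cube. Their values of $d_k$ then differ by at most $2\sqrt m/j$.

The variables $\ell_\alpha(d_k)$ are uniformly integrable in $j$. For small distances this follows from $P(d_k\le r)\le M^kr^{mk}$, and for large ones from $L(p)<\infty$. Hence $L(\mathcal C_j)\to L(p)$. Also $\operatorname{as}(\mathcal C_j)=\operatorname{as}(p)+O(1/j)$, so (4) passes to the limit. □

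### 5.2 Spherical Shells

*Proof of Theorem 2.* Here constants depend only on $m$ and $k$. Let $\omega=\omega_x(r)$ refer to the ball $B$, and write $\dot\omega=\partial_r\omega$. For the shell with small $h$, the moment $E[d_k^\alpha]$ is the value of

$$\mathcal M(\mathcal C)=\int_0^3\alpha r^{\alpha-1}\int_{\mathcal C}Q\big(\mu(B(x,r)\cap\mathcal C)\big)\,d\mu\,dr.$$

We show that its right derivative at $h=0$ is negative. For $f\geq 1$ close to 1, scaling gives

$$\mathcal M(B_f)=f^{1+\alpha/m}\int_0^2\int_B\alpha r^{\alpha-1}Q(f\omega)\,d\mu\,dr.$$

Also, $\mathcal M(B)=\int_0^2\int_Br^\alpha q(\omega)\dot\omega\,d\mu\,dr$.

To first order, removing $B_h$ lowers $\omega_x(r)$ by $h$ when $\|x\|<r$. It also deletes a nonnegative part of the integral. Therefore the derivative is at most

$$\int_0^2\int_Br^{\alpha-1}q(\omega)\Big[r\dot\omega-\frac\alpha m(m\omega-r\dot\omega)+\alpha1[\|x\|<r]\Big]d\mu\,dr.\tag{24}$$

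The divergence theorem on $B\cap B(x,r)$ gives

$$V_m(m\omega-r\dot\omega)=\int_{\partial B\cap B(x,r)}\langle z-x,z\rangle\,dS(z)\ge\frac12\int_{\partial B\cap B(x,r)}\|z-x\|^2\,dS(z).$$

So the bracket in (24) is always at most $K\alpha$.

Call $(x,r)$ *shallow* if $1-\|x\|\le r/2$, and fix a small constant $r_1$. For shallow pairs with $r\le r_1$, we have $m\omega-r\dot\omega\ge cr^{m+1}$. Their bracket is thus at most $-r^m$ once $r\ge A_1/\alpha$, for a suitable constant $A_1$. The pairs with $r\le r_1$ that are not shallow satisfy $\omega\ge\beta r^m$ with a constant $\beta>1/2$.

Put

$$r_*=\Big(\frac{2\alpha}{mM}\Big)^{1/m},\qquad\Upsilon=r_*^\alpha e^{-\alpha/m}.$$

Uniformly in the stated range of $\alpha$, we have $r_*\to0$ and $\log M=o(\alpha)$. So fixed powers of $M$ are of the form $e^{o(\alpha)}$. For large $A$, we also have $A_1/\alpha\le r_*/e$.

Consider the region $r_*\le r\le(1+1/\alpha)r_*$, $1-\|x\|\le r_*/\alpha$. There $M\omega=(1+o(1))\alpha/m$, and the bracket is at most $-r^m$. Its contribution to (24) is therefore at most $-\Upsilon e^{-o(\alpha)}$.

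Positive contributions can come from only three regions.

1. The region $r<A_1/\alpha$ contributes at most $(r_*/e)^\alpha e^{o(\alpha)}=\Upsilon e^{-(1-1/m)\alpha+o(\alpha)}$.

2. By Stirling's formula, the pairs with $r\le r_1$ that are not shallow contribute at most
$$e^{o(\alpha)}\int_0^\infty r^{\alpha-1}e^{-\beta Mr^m}dr=\Upsilon(2\beta)^{-\alpha/m}e^{o(\alpha)}.$$

3. For $r>r_1$ we have $\omega\ge(r_1/2)^m$. This region contributes at most $2^\alpha e^{-cM+o(\alpha)}$, whereas $\alpha=o(M)$ and $\Upsilon=e^{-o(M)}$.

For large $M$, each of the three is at most $\Upsilon e^{-c\alpha}$. Hence (24) is negative. □

## References

[1] H. J. Brascamp, E. H. Lieb, and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis*, 17:227–237, 1974.

[2] X. Cabré. Calibrations and null-Lagrangians for nonlocal perimeters and an application to the viscosity theory. *Annali di Matematica Pura ed Applicata*, 199:1979–1995, 2020.

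[3] E. A. Carlen and F. Maggi. Stability for the Brunn–Minkowski and Riesz rearrangement inequalities, with applications to Gaussian concentration and finite range non-local isoperimetry. arXiv:1507.03454, 2015.

[4] A. Cesaroni and M. Novaga. Isoperimetric problems for a nonlocal perimeter of Minkowski type. arXiv:1709.05284, 2017.

[5] D. Evans, A. J. Jones, and W. M. Schmidt. Asymptotic moments of near neighbour distance distributions. *Proceedings of the Royal Society of London A*, 458:2839–2849, 2002.

[6] A. Figalli, N. Fusco, F. Maggi, V. Millot, and M. Morini. Isoperimetry and stability properties of balls with respect to nonlocal energies. *Communications in Mathematical Physics*, 336:441–507, 2015.

[7] I. Fonseca and S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM Journal on Mathematical Analysis*, 23:1081–1098, 1992.

[8] B. Fuglede. Stability in the isoperimetric problem for convex or nearly spherical domains in $\mathbb R^n$. *Transactions of the American Mathematical Society*, 314:619–638, 1989.

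[9] N. Fusco, F. Maggi, and A. Pratelli. The sharp quantitative isoperimetric inequality. *Annals of Mathematics*, 168:941–980, 2008.

[10] L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Problems of Information Transmission*, 23:95–101, 1987.

[11] E. Liitiäinen, F. Corona, and A. Lendasse. A boundary corrected expansion of the moments of nearest neighbor distributions. Report TKK-ICS-R9, Helsinki University of Technology, 2008.

[12] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Annales de l'Institut Henri Poincaré C*, 1:109–145, 1984.

[13] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[14] G. Paouris and P. Pivovarov. Randomized isoperimetric inequalities. arXiv:1607.00519, 2016.

[15] A. G. Percus and O. C. Martin. Scaling universalities of kth-nearest neighbor distances on closed manifolds. *Advances in Applied Mathematics*, 21:424–436, 1998.

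[16] F. Riesz. Sur une inégalité intégrale. *Journal of the London Mathematical Society*, 5:162–168, 1930.

[17] S. Wang. A Brunn–Minkowski theory for the distribution of random pairs of points in convex bodies. arXiv:2610.01916, 2026.
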